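\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cost}{\operatorname{cost}}

\title{Trading Distance for Acceptability: Exact Distortion Frontiers for Deterministic Rules with Rankings and Approvals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a metric election a winner can be judged by its total distance to the voters, or by the number of voters who find it acceptable. Pierczy\'nski and Skowron formalized the second criterion as acceptability-based distortion (ab-distortion) and asked which rules do well on both. We study this question for deterministic rules in general metric spaces.

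For rules that see rankings and truthful approval sets, and with no bound on the number of candidates, we determine the trade-off exactly. If the ab-distortion is to be at most $L\in(0,1]$, the best distance-based distortion is $\max\{1+2/\sqrt L,\;2/L-1\}$ when the voters have individual acceptability radii, and $\max\{3,\;1/L\}$ when they share one radius. For rules that see only rankings of $m$ candidates, the best ab-distortion compatible with distance-based distortion $3+\varepsilon$ is $1-\Theta(\varepsilon/m)$, for $2/m\le\varepsilon\le2$. No ranking-based rule is optimal for both criteria, but there is one with optimal ab-distortion and distance-based distortion at most $5$.
\end{abstract}

\section{Introduction}

Suppose that voters and candidates are points of an unknown metric space, and that each voter prefers nearer candidates. A rule sees only the ballots and must elect one candidate. Its \emph{distance-based distortion}, or simply \emph{distortion}, is the worst-case ratio between the total distance of the voters to the winner and their total distance to the best candidate~\cite{ABEPS}. The optimal value for deterministic ranking-based rules is $3$~\cite{GHS}.

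Pierczy\'nski and Skowron~\cite{PS} added a second criterion. Each voter accepts the candidates within some radius of her position. The \emph{ab-distortion} of a rule is the largest amount by which the share of voters accepting the winner can fall short of the share accepting another candidate. Approval Voting has ab-distortion $0$, but unbounded distortion. Among ranking-based rules the optimal ab-distortion is $(\ell-1)/\ell$, where $\ell\ge2$ is the size of the Smith set, and Ranked Pairs and the Schulze rule attain it.

Their paper ends by recommending these two rules as good for both criteria, and by asking whether there are others. The recommendation relies on the two rules having distortion $5$. Kempe~\cite{Kempe} later showed that their distortion is in fact $\Theta(\sqrt m)$, where $m$ is the number of candidates. Thus the basic question remained: to what extent can the two criteria be met together? We answer it for deterministic rules in general metric spaces. Table~\ref{tab} summarizes the results.

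In the first part of the paper a voter submits both her ranking and her truthful approval set. Then either criterion can be optimized on its own, and we find the whole frontier between them, in the worst case over the number of candidates. With individual radii, the least distortion compatible with ab-distortion $L$ is
\[
 D_{\mathrm{loc}}(L)=\max\Big\{1+\frac{2}{\sqrt L},\ \frac2L-1\Big\}.
\]
The branches meet at $L=(3-\sqrt5)/2$, where the value is $2+\sqrt5$. In particular, every rule with distortion $3$ has the worst possible ab-distortion, $1$, although it knows who accepts whom. With a common radius, the frontier is
\[
 D_{\mathrm{glob}}(L)=\max\Big\{3,\ \frac1L\Big\}.
\]
Here the optimal distortion $3$ can be combined with ab-distortion $1/3$, and with nothing smaller.

The upper bounds rest on one idea. Draw an arrow from $c$ to $w$ if, in some metric compatible with the ballots, $w$ costs more than $D$ times as much as $c$. The theorem that distortion $3$ is attainable says that for $D\ge3$ these arrows form no cycle. We bound how much acceptability can increase along a \emph{path} of arrows. The bound does not depend on the length of the path, although every arrow may use a different metric.

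In the second part we return to rules that see only rankings. We give a simple rule with optimal ab-distortion and distortion at most $5$, which are the two guarantees on which the recommendation in~\cite{PS} was based. We show that $5$ cannot be replaced by $3$. For distortion $3+\varepsilon$ with $2/m\le\varepsilon\le2$, we determine the gap between the best ab-distortion and $1$ up to a constant factor.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Ballots} & \textbf{Radii} & \textbf{Requirement} & \textbf{Best value of the other criterion}\\
\midrule
rankings, approvals & individual & ab-dist.\ $\le L$ & $\max\{1+2/\sqrt L,\ 2/L-1\}$\\
rankings, approvals & common & ab-dist.\ $\le L$ & $\max\{3,\ 1/L\}$\\
\midrule
rankings & either & optimal ab-dist. & between $3+\frac2{21}$ and $5$\\
rankings & either & dist.\ $\le3+\varepsilon$ & $1-\Theta(\varepsilon/m)$\\
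\bottomrule
\end{tabular}
\caption{The trade-offs for deterministic rules, where $0<L\le1$ and $2/m\le\varepsilon\le2$. In the first three rows the number of candidates is unrestricted.}
\label{tab}
\end{table}

\section{Preliminaries}

We write $r_+=\max\{r,0\}$, and $\one[\cdot]$ for an indicator. Unless stated otherwise, $\Pr$ and $\E$ refer to a uniformly random voter.

\subsection{The Metric Model}

We use the model of~\cite{PS}. An \emph{instance} consists of a set $N$ of $n$ voters, a set $C$ of $m$ candidates, a pseudo-metric $d$ on $N\cup C$ (called a metric below), and a nonempty set $A(v)\subseteq C$ for each voter $v$. It is \emph{locally consistent} if $A(v)=\{c: d(v,c)\le R_v\}$ for some radii $R_v$. It is \emph{globally consistent} if the radii can be chosen equal. Voter $v$ \emph{approves} the members of $A(v)$ and \emph{rejects} the other candidates. We put
\[
 \cost(c)=\E\,d(v,c),\qquad p(c)=\Pr[c\in A(v)].
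\]

\subsection{Ballots and Rules}

Each voter has a strict ranking $\succ_v$ of $C$, and $b\succeq_v c$ means that $b\succ_v c$ or $b=c$. The metric is \emph{consistent} with the rankings: $b\succ_v c$ implies $d(v,b)\le d(v,c)$. Hence $A(v)$ is a prefix of $\succ_v$. With $\pi(b,c)=\Pr[b\succ_v c]$, this gives
\begin{equation}\label{eq:lead}
 p(b)-p(c)\le\pi(b,c).
\end{equation}
The \emph{Smith set} is the smallest nonempty set of candidates such that $\pi(b,c)>1/2$ for all $b$ inside it and $c$ outside it.

A \emph{ranking-based rule} maps the rankings to a winner. A \emph{hybrid rule} also sees the sets $A(v)$. All rules are deterministic, and none sees the distances or the radii.

\subsection{Measuring the Quality of the Winner}

A rule has \emph{distortion at most $D$} on a class of instances if its winner $w$ always satisfies $\cost(w)\le D\cdot\cost(c)$ for all $c\in C$. It has \emph{ab-distortion at most $L$} if $w$ always satisfies $p(c)-p(w)\le L$ for all $c\in C$. For fixed ballots, the \emph{worst-case ratio} of a candidate $w$ is the least $D$ for which the first inequality holds in all instances of the class that induce these ballots.

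\section{Distortion of Hybrid Rules}

The same recipe gives an optimal rule for both classes of instances.

\begin{definition}
Fix $L\in(0,1]$ and one of the two classes. A candidate $w$ is \emph{admissible} if $p(w)\ge\max_c p(c)-L$. The rule $\varphi_L$ elects an admissible candidate with the smallest worst-case ratio.
\end{definition}

By construction, $\varphi_L$ has ab-distortion at most $L$. It can be computed in polynomial time by linear programming (Appendix~\ref{app:tools}). The difficulty is to determine how good the best admissible candidate must be.

\subsection{Individual Radii}

\begin{theorem}\label{thm:local}
Let $L\in(0,1]$. On locally consistent instances, $\varphi_L$ has distortion at most
\[
 D_{\mathrm{loc}}(L)=
 \begin{cases}
 2/L-1 & \text{for } L\le\frac{3-\sqrt5}{2},\\[2pt]
 1+2/\sqrt L & \text{for } L\ge\frac{3-\sqrt5}{2}.
 \end{cases}
\]
When the number of candidates is unrestricted, no hybrid rule with ab-distortion at most $L$ has a smaller distortion on this class.
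\end{theorem}

The main step is a statement about rankings alone. It says that a candidate can be dispensed with once enough voters prefer one particular rival to it.

\begin{lemma}\label{lem:exclude}
Fix the rankings, and suppose that $\pi(a,o)\ge L>0$. Then there is a candidate $w\ne o$ such that $\cost(w)\le D_{\mathrm{loc}}(L)\cost(c)$ for every consistent metric and every $c\in C$.
\end{lemma}

All such candidates $o$ can be dispensed with at once.

\begin{corollary}\label{cor:quo}
For all rankings, every $a\in C$ and every $L\in(0,1]$, there is a candidate $w$, possibly equal to $a$, such that $\pi(a,w)<L$ and $\cost(w)\le D_{\mathrm{loc}}(L)\cost(c)$ for every consistent metric and every $c\in C$.
\end{corollary}

Theorem~\ref{thm:local} uses this with $a$ the winner of Approval Voting. The corollary also applies when $a$ is a status quo. For example, if $a$ may be replaced only with the consent of a majority, then distortion $1+2\sqrt2$ is attainable.

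\subsection{A Common Radius}

When the radius is common, approvals allow us to compare the distances of different voters. This lowers the frontier for every $L<1$.

\begin{theorem}\label{thm:global}
Let $L\in(0,1]$. On globally consistent instances, $\varphi_L$ has distortion at most $D_{\mathrm{glob}}(L)=\max\{3,1/L\}$. No hybrid rule with ab-distortion at most $L$ has a smaller distortion on this class, even with two candidates.
\end{theorem}

Thus, with a common radius, additional candidates never make the conflict between the criteria worse than it is for two. In contrast, our lower bound $1+2/\sqrt L$ for individual radii uses long cycles of candidates.

\section{Distortion of Ranking Rules}

A ranking-based rule cannot tell which candidates are admissible. On instances whose Smith set has size $\ell$, the optimal ab-distortion of such rules is $1/2$ for $\ell=1$ and $(\ell-1)/\ell$ for $\ell\ge2$~\cite{PS}. We combine this guarantee with constant distortion by discarding the candidates who suffer an overwhelming defeat.

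\begin{definition}
Let $\gamma\in(0,1]$, and let $\ell$ be the size of the Smith set. Let $S$ consist of those members $b$ of the Smith set that satisfy $\pi(b,b')\ge\gamma/\ell$ for all its other members $b'$. The rule $\psi_\gamma$ restricts the rankings to $S$ and elects the winner of Plurality Veto~\cite{KK}, which is recalled in Appendix~\ref{app:tools}.
\end{definition}

\begin{theorem}\label{thm:rankup}
The set $S$ is nonempty. On locally consistent instances, $\psi_\gamma$ has distortion at most $3+2\gamma$. Its ab-distortion is at most $1/2$ for $\ell=1$ and at most $1-\gamma/\ell$ for $\ell\ge2$. In particular, $\psi_1$ has distortion at most $5$ and optimal ab-distortion among ranking-based rules.
\end{theorem}

The next theorem shows that some loss is unavoidable.

\begin{theorem}\label{thm:ranklow}
The following hold for ranking-based rules, even on globally consistent instances.
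\begin{enumerate}
\item A rule with ab-distortion at most $(m-1)/m$ for every $m\ge2$ has distortion at least $3+2/21$.
\item Let $m\ge2$ and $\varepsilon\ge0$. A rule with distortion at most $3+\varepsilon$ for $m$ candidates has ab-distortion at least $1-\frac{40}{m}\max\{\varepsilon,\frac2m\}$ for $m$ candidates.
\end{enumerate}
\end{theorem}

Since $\ell\le m$, the first part shows that no ranking-based rule is optimal for both criteria. The second part and Theorem~\ref{thm:rankup} give the following.

\begin{corollary}
For $m\ge2$ candidates and $2/m\le\varepsilon\le2$, the best ab-distortion of a ranking-based rule with distortion at most $3+\varepsilon$ lies between $1-40\varepsilon/m$ and $1-\varepsilon/(2m)$.
\end{corollary}

\section{Related Work}

Distortion originates with Procaccia and Rosenschein~\cite{PR}, and its metric version with Anshelevich et al.~\cite{ABEPS}, who proved the bounds $3$ and $5$. Munagala and Wang~\cite{MW} lowered the upper bound to $2+\sqrt5$, and Gkatzelis, Halpern and Shah~\cite{GHS} lowered it to $3$. We use the matching lemma of~\cite{GHS}, with the veto proof of Kizilkaya and Kempe~\cite{KK}. The branch $2/L-1$ of Theorem~\ref{thm:local} can also be derived from the two-step estimate in~\cite{MW}, which accounts for the value $2+\sqrt5$ at the transition. Kempe~\cite{Kempe} bounded costs along paths of pairwise comparisons. Most of our lower bounds use the biased metrics of Charikar and Ramakrishnan~\cite{CR}.

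The closest work is~\cite{PS}, from which we take the model and the question. The cycle-counting step in Theorem~\ref{thm:rankup} appears there, and the first step in the proof of Theorem~\ref{thm:global} is a variant of their analysis of Approval Voting. Ballots that combine a ranking with an approval set were studied by Brams and Sanver~\cite{BS}. Anshelevich et al.~\cite{AFJV} and Frank and Peters~\cite{FP} obtain low distortion by prescribing which candidates a voter should approve. In our setting the approval sets are given, and they define a second objective.

Metric distortion has also been traded against utilitarian distortion~\cite{GLS}, against the protection of minorities~\cite{KK2}, and against performance under a correct prediction of the optimum~\cite{BFGT}. The last of these works biases a veto process towards a designated candidate, as we do in Lemma~\ref{lem:exclude}. We are not aware of earlier results that determine a trade-off with ab-distortion.

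\section{Conclusion}

For deterministic rules that see rankings and truthful approvals, we have found the exact price of acceptability in terms of distance, for individual and for common radii. The two answers differ in kind: optimal distortion permits no nontrivial acceptability guarantee in the first case, and permits ab-distortion $1/3$ in the second. For rankings alone, $\psi_1$ combines optimal ab-distortion with constant distortion.

Two gaps remain for ranking-based rules. We do not know the best constant in $[3+2/21,\,5]$, and our bounds for distortion $3+\varepsilon$ do not match when $\varepsilon=o(1/m)$. The frontiers for randomized rules and for Euclidean spaces are also open.

\appendix
\section{Proofs Omitted from the Main Text}

\subsection{Common Tools}\label{app:tools}

Whenever we compare a winner with a candidate $c$ in a consistent metric, we write $y_v=d(v,c)$ and $x_b=d(b,c)$. Thus $x_c=0$ and $\cost(c)=\E y_v$. By the triangle inequality,
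\begin{equation}\label{eq:tri}
 b\succeq_v b'\quad\Longrightarrow\quad d(v,b)\le y_v+x_{b'}\quad\text{and}\quad x_b\le 2y_v+x_{b'}.
\end{equation}

\begin{lemma}[\cite{GHS,KK}]\label{lem:veto}
Let $q$ be a probability distribution on $S\subseteq C$. There are $w\in S$ and a joint distribution of a uniform voter $v$ and a candidate $b\sim q$ such that $w\succeq_v b$ always holds.
\end{lemma}
\begin{proof}
Give each $b\in S$ mass $q(b)$. Each voter in turn removes mass $1/n$, always from her least preferred candidate that has mass left. Let $w$ be the last candidate to run out. Every voter $v$ removes mass only from candidates $b\preceq_v w$, and the removed amounts define the joint distribution.
\end{proof}

Let $\tau(v)$ be the favourite of $v$ in $S$. \emph{Plurality Veto} on $S$ is the above process with $q$ the distribution of $\tau(v)$. By~\eqref{eq:tri}, its winner satisfies
\begin{equation}\label{eq:pv}
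 \cost(w)-\cost(c)\le\E\,x_{\tau(v)}\qquad\text{for every } c\in C.
\end{equation}
If $c\in S$, then $x_{\tau(v)}\le2y_v$, and so $\cost(w)\le3\cost(c)$.

Now fix $D\ge3$ and a family of consistent metrics. Write $c\to w$ if $\cost(w)>D\cost(c)$ in some metric of the family. Call $w$ \emph{safe} if no arrow enters it.

\begin{lemma}\label{lem:path}
Suppose that $a\in W\subseteq C$ and that no member of $W$ is safe. Then there is a path $c_0\to c_1\to\dots\to c_k=a$ of distinct candidates with $c_0\notin W$ and $c_1,\dots,c_k\in W$.
\end{lemma}
\begin{proof}
The arrows form no cycle: the Plurality Veto winner among the candidates of a cycle could not be entered by an arrow of that cycle. So we can follow arrows backwards from $a$ until we leave $W$.
\end{proof}

For the lower bounds we use the following construction. Given $x\in\mathbb R_{\ge0}^C$, define the \emph{excess} and the \emph{drop} of a voter by
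\[
 e_v(w)=\min_{b\preceq_v w}x_b,\qquad r_v=\max_{b\succeq_v b'}(x_b-x_{b'}).
\]

\begin{lemma}[\cite{CR}]\label{lem:biased}
If $x_c=0$ and $\E r_v>0$, there is a consistent metric in which $\cost(w)/\cost(c)=1+2\,\E e_v(w)/\E r_v$ for every $w$.
\end{lemma}
\begin{proof}
Put $d(v,b)=r_v/2+e_v(b)$. This is consistent with the rankings, and $d(v,c)=r_v/2$. For all voters $u,v$ we have $e_v(b)\le x_b\le r_u+e_u(b)$. Hence $d(v,b)\le d(v,b')+d(u,b')+d(u,b)$ for all $b,b'$, so shortest paths extend $d$ to a metric.
\end{proof}

Finally, any rankings with nonempty approved prefixes arise from a globally consistent instance. If $b$ is in position $j$ for $v$, let $d_0(v,b)$ be $1+j/(2m)$ when $b$ is approved and $2+j/(2m)$ otherwise. Let all other distances between distinct points, and the radius, be $2$.

For any consistent $d$ and $\eta>0$, the metric $d+\eta d_0$ increases strictly along each ranking, so it makes the approval sets locally consistent. Letting $\eta\to0$, we see that in the locally consistent class worst-case ratios may be taken over all consistent metrics. In the same way, for the globally consistent class they may be taken over the consistent metrics for which some $R$ lies weakly above all approved distances and weakly below all rejected ones. These constraints are linear, so worst-case ratios can be computed by linear programming, as in~\cite{GKM}.

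\subsection{Proofs of Lemma~\ref{lem:exclude} and Corollary~\ref{cor:quo}}

\begin{proof}[Proof of Lemma~\ref{lem:exclude}]
Let $\lambda=\max\{1/\sqrt L,\,(1-L)/L\}\ge1$, so that $D_{\mathrm{loc}}(L)=1+2\lambda$. Let $s=1-\lambda L$. Then
\begin{equation}\label{eq:s}
 0\le s\le L,\qquad \lambda s\le\lambda-1.
\end{equation}
The set $S=\{b\ne o:\pi(b,o)\ge s\}$ contains $a$. Let $\tau(v)$ be the favourite of $v$ in $S$, and put
\[
 U=\{v:\tau(v)\succ_v o\},\qquad V=\{v:a\succ_v o\}\subseteq U,\qquad u=\Pr[U]\ge L.
\]
Let $\sigma=\min\{\lambda,1/u\}$ and $\rho=1-\sigma u$. Note that $0\le\rho\le s$, and that $\sigma=\lambda$ if $\rho>0$.

\paragraph{Choosing the winner.}
Give each voter $i\in U$ a token of weight $\sigma/n$ labelled $\tau(i)$. Add a \emph{spare} token of weight $\rho$ labelled $a$. The weights sum to $1$. Lemma~\ref{lem:veto} gives $w\in S$ and a joint distribution of a uniform voter $v$ and a token $T$, drawn according to its weight, such that $v$ weakly prefers $w$ to the label of $T$.

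There is an event $\mathcal E$ of probability exactly $\rho$ on which $w\succ_v o$ and $T$ is either spare or owned by a member of $V$. This is trivial if $\rho=0$. Otherwise, the tokens of $U\setminus V$ have total weight at most $\lambda(u-L)=s-\rho$, while $\pi(w,o)\ge s$. So the two conditions hold together with probability at least $\rho$, and an independent coin reduces this to exactly $\rho$.

For $i\in U$, let $\beta_i$ be the probability of $\mathcal E$ given that $T$ is the token of $i$. Put $\beta_i=0$ for $i\notin U$. Thus $\beta_i=0$ outside $V$. The events $\mathcal E$ and ``$T$ is spare'' have equal probability, so
\[
 \Pr[T\text{ spare, not }\mathcal E]=\Pr[T\text{ not spare},\ \mathcal E]=\sigma\,\E\beta_v\le\rho.
\]

\paragraph{Bounding its cost.}
Fix a consistent metric and a candidate $c$. By~\eqref{eq:tri}, the difference $d(v,w)-y_v$ is at most $x_o$ on $\mathcal E$, and it is always at most the $x$-value of the label of $T$. With $X_v=(1-\beta_v)x_{\tau(v)}+\beta_vx_a$ we obtain
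\begin{equation}\label{eq:excess}
 \cost(w)-\cost(c)\le\rho x_o+\sigma\,\E[\one_UX_v].
\end{equation}
It remains to bound the right-hand side by $2\lambda\E y_v$.

\emph{Case 1: $c\notin S$.} Let $\chi_v=\one[c\succ_v o]$. Then $\E\chi_v\le s$, also when $c=o$. By~\eqref{eq:tri}, every $b\succeq_v o$ satisfies $x_b\le2y_v+\chi_vx_o$: compare $b$ with $o$ if $\chi_v=1$, and with $c$ otherwise. This bound therefore holds for $x_o$, and for $X_v$ when $v\in U$. Hence
\[
 \sigma\one_UX_v+(\lambda-\sigma\one_U)x_o\le\lambda(2y_v+\chi_vx_o).
\]
Averaging gives
\[
 \sigma\E[\one_UX_v]+(\lambda-1+\rho)x_o\le2\lambda\E y_v+\lambda s x_o,
\]
and~\eqref{eq:s} completes this case.

\emph{Case 2: $c\in S$.} Now $x_{\tau(v)}\le2y_v$ for every voter, and $x_a\le2y_v+x_o$ for $v\in V$. So $X_v\le2y_v+\beta_vx_o$ on $U$. Outside $U$ we have $o\succ_v c$, and so $x_o\le2y_v$. Using $\sigma\le\lambda$ and $\sigma\E\beta_v\le\rho$, we get
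\[
 \sigma\E[\one_UX_v]+\lambda(1-u)x_o\le2\lambda\E y_v+\rho x_o.
\]
By~\eqref{eq:excess} it suffices that $2\rho\le\lambda(1-u)$. This is clear if $\rho=0$. Otherwise $\lambda(1-u)=\lambda-1+\rho$, and $\rho\le s\le\lambda-1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quo}]
Define arrows using all consistent metrics and $D=D_{\mathrm{loc}}(L)$. Suppose that $W=\{w:\pi(a,w)<L\}$ has no safe member. Lemma~\ref{lem:path} gives a path to $a$ from a candidate $o$ with $\pi(a,o)\ge L$. In the election restricted to this path, no candidate other than $o$ is safe. This contradicts Lemma~\ref{lem:exclude}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

\begin{proof}
For the upper bound, apply Corollary~\ref{cor:quo} to a candidate $a$ that maximizes $p$. The resulting $w$ is admissible by~\eqref{eq:lead}.

For $L=1$, the lower bound is the standard two-candidate bound of $3$~\cite{ABEPS}, with every voter approving both candidates. So let $L<1$. Fix a rational $M\in(L,1)$ and an integer $k\ge1$, and put $q=M/k$. The candidates are $c_0,\dots,c_k$. A voter of type $i$ has the ranking
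\[
 c_i\succ\dots\succ c_k\succ c_0\succ\dots\succ c_{i-1}
\]
and approves $c_i,\dots,c_k$. Type $0$ has share $1-M$, and each other type has share $q$. Since $p(c_k)-p(c_0)=M>L$, the rule must elect some $c_j$ with $j\ge1$.

Let $u=1-(j-1)q$ and $\delta\in\{0,\frac12\}$. Let $x$ equal $\delta$ on $c_0,\dots,c_{j-2}$, equal $0$ on $c_{j-1}$, and equal $1$ on the remaining candidates. The excesses and drops are as follows.
\begin{center}
\begin{tabular}{llcc}
\toprule
types & total share & $e_v(c_j)$ & $r_v$\\
\midrule
$0$ & $1-M$ & $1$ & $\le\delta$\\
$1,\dots,j-1$ & $1-u$ & $\delta$ & $1-\delta$\\
$j$ & $q$ & $0$ & $1$\\
$j+1,\dots,k$ & $M+u-1-q$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
Thus $\E e_v(c_j)/\E r_v$ equals $(u-q)/M$ for $\delta=0$, and is at least $(1+u-2q)/(M+u)$ for $\delta=\frac12$. If $u\ge\sqrt M$, then $u/M\ge1/\sqrt M$. If $u\le\sqrt M$, then
\[
 \frac{1+u}{M+u}\ge\frac{1+\sqrt M}{M+\sqrt M}=\frac1{\sqrt M}.
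\]
By Lemma~\ref{lem:biased}, the distortion is at least $1+2/\sqrt M-4/k$. The choice $k=1$, $\delta=0$ also gives the bound $1+2(1-M)/M=2/M-1$. Let $k\to\infty$ in the first bound, and $M\to L$ in both.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}

The common radius can be taken positive, because there are finitely many distances. We scale each metric so that it equals $1$. Let $U(b,b')$ be the set of voters who approve $b$ and rank it strictly above $b'$. Given a candidate $z$, put
\[
 f_b(v)=\begin{cases}
 1&\text{if $v$ approves $z$ and rejects $b$},\\
 -1&\text{if } v\in U(b,z),\\
 0&\text{otherwise.}
 \end{cases}
\]

\begin{lemma}\label{lem:four}
Let $0<L\le1/3$. Let $o,z,c,w$ be candidates in a globally consistent instance, where $w\notin\{o,z,c\}$ and the other three may coincide. Suppose that
\begin{gather*}
 p(o)\le1-L,\qquad p(c),\,p(w)>\tfrac12,\\
 \Pr[U(z,o)]\le L\le\Pr[U(w,o)],\qquad \E f_w\le0\le\E f_c.
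\end{gather*}
Then $\cost(w)\le\cost(c)/L$.
\end{lemma}

We first derive the theorem from this lemma.

\begin{proof}[Proof of Theorem~\ref{thm:global}]
The lower bound $3$ holds as before. For $L<1/3$, take a rational $M\in(L,1)$ and two candidates $a,o$ at distance $1$. Place a share $1-M$ of the voters at $o$, and the others at distance $1$ from $a$ and $1+\eta$ from $o$. With radius $1$, we have $p(a)-p(o)=M$, so the rule must elect $a$. The cost ratio is $1/(M(1+\eta))$, which can be made arbitrarily close to $1/L$.

For the upper bound we may assume $L\le1/3$, since increasing $L$ only adds admissible candidates. Define arrows using $D=1/L$ and the globally consistent instances that induce the ballots. Suppose that no admissible candidate is safe, and let $a$ maximize $p$. Lemma~\ref{lem:path} gives a path from some $o$ to $a$ such that $p(o)<p(a)-L$, while every other member $b$ has $p(b)\ge p(a)-L$.

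\emph{Step 1: $p(o)>1/2$.} Otherwise $\theta=\max\{p(o),L\}$ satisfies $p(o)\le\theta<p(a)$ and $\theta\le1/2$. So the path has an arrow $c\to w$ with $p(c)\le\theta<p(w)$. In a metric witnessing this arrow, let $t=(x_w-1)_+$. Every voter has $d(v,w)-y_v\le1+t$. A voter who approves $w$ has $y_v\ge t$, and so $d(v,w)-y_v\le1-t$. Therefore
\begin{align*}
 \cost(w)-\cost(c)&\le1+(1-2p(w))\,t\\
 &\le\max\{1,\,2-2p(w)\}+(1-2p(w))(t-1)_+\\
 &\le(D-1)\big(1-p(c)+p(w)(t-1)_+\big).
\end{align*}
The last line uses $p(c)\le\min\{1/2,p(w)\}$, $D\ge3$ and $Dp(w)\ge1$. On the other hand,
\[
 y_v\ge\one[v\text{ rejects }c]+(t-1)_+\one[v\text{ approves }w].
\]
Hence $\cost(w)\le D\cost(c)$, a contradiction.

\emph{Step 2: an impossible arrow.} By Step 1, every member of the path has approval share above $1/2$. We have $\Pr[U(o,o)]=0$ and $\Pr[U(a,o)]\ge p(a)-p(o)>L$. Let $z$ be the last member of the path with $\Pr[U(z,o)]<L$. Then $p(z)<p(o)+L<p(a)$. It follows that
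\[
 \E f_a\le p(z)-p(a)<0=\E f_z.
\]
So the part of the path from $z$ to $a$ has an arrow $c\to w$ with $\E f_c\ge0>\E f_w$. Since $w$ comes after $z$, we have $\Pr[U(w,o)]\ge L$. Lemma~\ref{lem:four} now contradicts $c\to w$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:four}]
Some voter approves both $c$ and $w$, so $t=(x_w-1)_+$ lies in $[0,1]$. For a voter $v$, write $y=y_v$ and $F=d(v,w)-3y$. We use~\eqref{eq:tri} and the following consequences of the triangle inequality:
\begin{equation}\label{eq:facts}
\begin{aligned}
 &F\le1+t-2y &&\text{always},\\
 &F\le1-3y\ \text{ and }\ y\ge t&&\text{if $v$ approves $w$},\\
 &F\le x_b-2y&&\text{if } w\succ_v b,\\
 &y\ge1-x_b&&\text{if $v$ rejects $b$}.
\end{aligned}
\end{equation}
In each of two cases we bound $F$, voter by voter, by a quantity whose mean is controlled by the hypotheses.

\paragraph{Case 1: $x_z\ge2/3$ or $t\ge1/3$.}
Let $\alpha=\min\{x_z,1\}$, and put
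\[
 \kappa=1+t-\alpha,\qquad \mu=(t+\alpha-1)_+,\qquad \nu=\min\{1,\,1+\alpha-t\}.
\]
Then $\mu\le t\le\kappa$, $\ \max\{\alpha,1-t\}\le\nu\le1$, and $\kappa+\nu\le2$. Define
\[
 G=(\kappa-\mu)f_w+\mu\big(1-2\cdot\one[v\text{ approves }w]\big).
\]
If $v$ rejects $w$, then $G=\kappa$ when she approves $z$, and $G=\mu$ otherwise. If $v$ approves $w$, then $G=-\mu$ when $z\succ_v w$, and $G=-\kappa$ otherwise. We claim that $F\le G-\nu f_c$.

\emph{Voters who reject $c$.} Here $y\ge1$. If $v$ approves $w$, then $F\le-2\le-\kappa-\nu$. Otherwise $F\le t-1$, and the right-hand side of the claim is $\mu$ or $\kappa-\nu$. Both are at least $t-1$.

\emph{Voters who approve $c$ and have $z\succeq_v c$.} Here $f_c=0$, the voter approves $z$, and $2y\ge\alpha$.
\begin{itemize}
\item If she rejects $w$, then $F\le1+t-\alpha=\kappa$.
\item If she approves $w$ and $z\succ_v w$, then $y\ge\max\{t,\alpha/2\}\ge1/3$. So $3y\ge\max\{1,t+\alpha\}$ and $F\le-\mu$.
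\item If $w\succ_v z$, then $F\le-2y\le-\kappa$. Indeed, $2y\ge x_w=1+t$ if $t>0$, and $2y\ge\alpha\ge1-\alpha$ if $t=0$.
\end{itemize}

\emph{Voters who approve $c$ and have $c\succ_v z$.} Here $f_c=-1$.
\begin{itemize}
\item If $v$ rejects $w$ and approves $z$, then $F\le1+t\le\kappa+\nu$.
\item If she rejects both, then $y\ge1-\alpha$, so $F\le t-1+2\alpha\le\mu+\nu$.
\item If she approves $w$ and $z\succ_v w$, then $F\le1-3t\le\nu-\mu$.
\item If she approves $w$ and $w\succ_v z$, then $d(v,w)\le\min\{1,y+x_z\}\le y+\alpha$. So $F\le\alpha-2t\le\nu-\kappa$.
\end{itemize}
This proves the claim. Since $\E G\le0\le\E f_c$, we get $\cost(w)\le3\cost(c)\le\cost(c)/L$.

\paragraph{Case 2: $x_z<2/3$ and $t<1/3$.}
Let $\alpha=x_z$, and let $\beta$ be the point of $[\alpha,\,1-\alpha/2]$ nearest to $x_o$. Put
\[
 s=\max\{t,\beta/2\},\qquad g=\frac{\beta-\alpha}2,\qquad h=1-s-\frac{\alpha+\beta}2.
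\]
If $s=\beta/2$, then $h=1-\beta-\alpha/2$, and if $s=t$, then $h\ge1-3t$. Thus $g,h\ge0$. We also have
\begin{gather}
 h-g=1-s-\beta,\qquad h+g=1-s-\alpha,\qquad h\le1-\beta,\notag\\
 g+s\le\Big(\frac12-\frac{3\alpha}4\Big)+\Big(\frac12-\frac\alpha4\Big)=1-\alpha,\label{eq:gs}\\
 \text{either } x_o\le\beta,\quad\text{or }\ \beta=1-\alpha/2\text{ and }h=0.\label{eq:dich}
\end{gather}
Define
\[
 H=h\big(1-\one_{U(w,o)}-2\cdot\one[v\text{ rejects }o]\big)+g\big(3\cdot\one_{U(z,o)}-1\big)+(s+t)f_w .
\]
We claim that $\hat F:=F+2\alpha f_c$ is at most $H$ for every voter.

\emph{Voters who reject $z$.} Either $f_c=0$ and $y\ge1$, or $f_c=-1$ and $y\ge1-\alpha$. If $v$ rejects $w$, then $\hat F\le t-1\le-h-g\le H$. If she approves $w$, then $f_w=-1$ and
\[
 \hat F\le\alpha-2\le(s-t)+\frac{3\alpha+\beta}2-2=-2h-g-(s+t)\le H.
\]

\emph{Voters who approve $z$.} Let $\hat y$ be $y+\alpha/2$, $y$ or $y-\alpha$ when $f_c$ is $-1$, $0$ or $1$, respectively. From~\eqref{eq:facts} we obtain
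\begin{equation}\label{eq:hat}
\begin{aligned}
 &\hat F\le1+t-2\hat y\ \text{ always}, &\quad&\hat F\le1-3\hat y\ \text{ if $v$ approves $w$},\\
 &\hat F\le x_o-2\hat y\ \text{ if } w\succ_v o, &&\hat F\le-2\hat y\ \text{ if } w\succ_v z.
\end{aligned}
\end{equation}
For the last inequality, use $F\le\alpha-2y$ when $f_c=-1$, and $w\succ_v z\succeq_v c$ otherwise.

We divide these voters into three types, with the following bounds:
\begin{center}
\begin{tabular}{lll}
type I: & $o\succeq_v z$, & $\hat y\ge\beta/2$;\\
type II: & $z\succ_v o$ and $v$ approves $o$, & $\hat y\ge\alpha/2$;\\
type III: & $v$ rejects $o$, & $\hat y\ge1-\beta$.
\end{tabular}
\end{center}
Moreover, $\hat y\ge t$ if $v$ approves $w$. When $f_c=1$, all these bounds follow from $\hat y\ge1-\alpha\ge s$ and $\beta\ge\alpha$. When $f_c\le0$, we have $\hat y\ge y$, and~\eqref{eq:tri} gives
\begin{equation}\label{eq:above}
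 2\hat y\ge x_b\quad\text{for all } b\succeq_v z .
\end{equation}
So $\hat y\ge\alpha/2$ for every type, and $2\hat y\ge\max\{\alpha,x_o\}\ge\beta$ for type I. For type III, \eqref{eq:dich} gives $\hat y\ge\max\{\alpha/2,\,1-x_o\}\ge1-\beta$.

We now apply~\eqref{eq:hat} for each position of $w$.

(a) Suppose that $v$ rejects $w$. For the three types, in order,
\begin{align*}
 \hat F&\le1+t-\beta=h-g+s+t=H,\\
 \hat F&\le1+t-\alpha\le h+2g+s+t=H,\\
 \hat F&\le t-1+2\beta\le t-1+2s+\tfrac{3\beta-\alpha}2=2g-h+s+t=H.
\end{align*}

(b) Suppose that $v$ approves $w$ and $z\succ_v w$.
\begin{itemize}
\item For type I, $o\succ_v w$ and $\hat y\ge s$, so $\hat F\le1-3s\le h-g=H$.
\item For type II, $\hat y\ge\max\{t,\alpha/2\}\ge s-g$, so $\hat F\le1-\alpha-(s-g)=h+2g$. This equals $H$ unless $w\succ_v o$ and $h>0$. In that event $x_o\le\beta$ by~\eqref{eq:dich}, and $\hat F\le\beta-\alpha=2g=H$.
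\item For type III, $\hat F\le3\beta-2\le2(g-h)=H$.
\end{itemize}

(c) Suppose that $w\succ_v z$, so that $\hat F\le-2\hat y$.
\begin{itemize}
\item For type I, $H\ge-(g+s+t)$, so we need $2\hat y\ge g+s+t$. If $t=0$, then $g+s\le\beta\le2\hat y$. If $t>0$ and $f_c\le0$, then $2\hat y\ge x_w=1+t$ by~\eqref{eq:above}. If $f_c=1$, then $2\hat y\ge2(1-\alpha)\ge1-\alpha+t$. In the last two situations~\eqref{eq:gs} gives the bound.
\item For type II, $2\hat y\ge2(s-g)\ge s+t-2g=-H$.
\item For type III, $2\hat y\ge2-2\beta\ge2-2\beta-s+t=-H$.
\end{itemize}

This proves the claim. Averaging it and using the hypotheses gives
\[
 \cost(w)-3\cost(c)\le\E H\le h(1-3L)+g(3L-1)\le h(1-3L).
\]
If $h>0$, then $x_o\le\beta$, so every voter who rejects $o$ has $y\ge1-\beta\ge h$. Thus $\cost(c)\ge Lh$ in all cases, and
\[
 \cost(w)\le3\cost(c)+\frac{1-3L}{L}\cost(c)=\frac{\cost(c)}L.\qedhere
\]
\end{proof}

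\subsection{Proof of Theorem~\ref{thm:rankup}}

\begin{proof}
For distinct members of the Smith set, say that $b$ \emph{overwhelms} $b'$ if $\pi(b',b)<\gamma/\ell$. Every voter disagrees with at least one edge of any cycle, and a simple cycle has at most $\ell$ edges. So this relation is acyclic. Its sources form $S$, which is therefore nonempty.

Let $w$ be the winner. Then $\pi(b,w)\le1-\gamma/\ell$ for the other members $b$ of the Smith set, and $\pi(b,w)<1/2$ for $b$ outside it. By~\eqref{eq:lead}, this gives the bounds on ab-distortion.

Fix a consistent metric and a candidate $c$. If $c\in S$, the cost ratio is at most $3$ by~\eqref{eq:pv}. If $c$ is outside the Smith set, then~\eqref{eq:tri} gives
\[
 \cost(w)-\cost(c)\le\pi(c,w)x_w\le\pi(w,c)x_w\le2\cost(c).
\]
Otherwise there is a sequence $b_0,\dots,b_k=c$ with $b_0\in S$ and $1\le k\le\ell-1$, in which each member overwhelms the next. Let $\delta=\min_{b\in S}x_b$ and $\xi_i=\min\{\delta,x_{b_0},\dots,x_{b_i}\}$. Then $\delta=\xi_0\ge\dots\ge\xi_k=0$. With $J_v=\{i:b_i\succ_v b_{i-1}\}$, we claim that
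\begin{equation}\label{eq:viol}
 x_{\tau(v)}\le2(1+\gamma)y_v-\gamma\delta+\sum_{i\in J_v}(\delta+\xi_{i-1}-\xi_i).
\end{equation}
If $J_v$ is empty, then $\tau(v)\succeq_v c$, so $\delta\le x_{\tau(v)}\le2y_v$, which suffices. If $|J_v|\ge2$, the claim follows from $x_{\tau(v)}\le2y_v+\delta$.

Now let $J_v=\{i\}$. The voter weakly prefers $\tau(v)$ to all of $S$ and to $b_0,\dots,b_{i-1}$, so $x_{\tau(v)}\le2y_v+\xi_{i-1}$. Also $b_i\succeq_v c$, so $\xi_i\le2y_v$. Hence
\[
 x_{\tau(v)}\le2y_v+\xi_{i-1}+\gamma(2y_v-\xi_i)\le2(1+\gamma)y_v+(\xi_{i-1}-\xi_i)+(1-\gamma)\delta,
\]
which is~\eqref{eq:viol}.

Each index belongs to $J_v$ with probability below $\gamma/\ell$. So the sum in~\eqref{eq:viol} has mean at most $(\gamma/\ell)(k+1)\delta\le\gamma\delta$. By~\eqref{eq:pv}, $\cost(w)\le(3+2\gamma)\cost(c)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ranklow}}

\begin{proof}
If a ranking-based rule elects $w$, then its ab-distortion is at least $\pi(b,w)$ for every $b$. Indeed, let each voter approve the prefix of her ranking that ends with $b$, and use the metric $d_0$ from Appendix~\ref{app:tools}. For lower bounds on distortion we may use any consistent metric, with a radius so large that everyone approves everything.

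Let $k,K\ge2$ and $q=1/(k+13)$. Arrange $m=k+2K+1$ candidates in the cyclic order
\[
 b_1,\dots,b_k,\ g_1,\dots,g_K,\ h_1,\dots,h_K,\ z.
\]
A voter of \emph{type $j$}, for $1\le j\le k$, ranks the candidates in this cyclic order starting from $b_j$. Type $1$ has share $4q$, and each other type has share $q$. In addition, for each $i\in\{1,\dots,K\}$, a share $10q/K$ of \emph{special} voters has the ranking
\[
 h_i,\dots,h_K,\ z,\ \ g_i,\dots,g_K,\ h_1,\dots,h_{i-1},\ \ b_1,\dots,b_k,\ g_1,\dots,g_{i-1}.
\]
The shares sum to $1$.

Each $g_i$ and each $h_i$ is ranked above its cyclic predecessor only by the $i$th special group. Nobody ranks $z$ above $h_K$. Electing any of these candidates therefore gives ab-distortion at least $1-10q/K$.

For each $b_j$, we now give a vector $x\in[0,1]^C$ with a zero entry such that $\E[e_v(b_j)-r_v]\ge q$.

For $j=1$, let $x$ be $0$ on $z$, $\frac12$ on $h_1,\dots,h_K$, and $1$ elsewhere. Then $e_v(b_1)-r_v$ is $-1$ for type $1$, is $0$ for the other types, and is $\frac12$ for special voters. Its mean is $-4q+5q=q$.

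For $j\ge2$, let $x$ be $0$ on $b_{j-1}$, $\frac12$ on $b_1,\dots,b_{j-2}$, and $1$ elsewhere. For type $1$, the excess is $1$ and the drop is at most $\frac12$. For types $2,\dots,j-1$, both equal $\frac12$. For type $j$, they are $0$ and $1$. For all remaining voters, the excess is $1$ and the drop is at most $1$. The mean difference is at least $2q-q=q$.

In both cases $0<\E r_v\le1$, so Lemma~\ref{lem:biased} gives a cost ratio of at least $3+2q$. We conclude:
\begin{equation}\label{eq:alt}
 \text{distortion below }3+2q\quad\Longrightarrow\quad\text{ab-distortion at least }1-10q/K.
\end{equation}

For the first part, take $k=8$ and $K=91$. Then $q=1/21$, $m=191$, and $10q/K=10/1911<1/m$.

For the second part, let $\eta=\max\{\varepsilon,2/m\}$. If $\eta\ge1/40$, use instead the profile consisting of all $m$ cyclic shifts of one ranking. It forces ab-distortion at least $1-1/m\ge1-40\eta/m$. Otherwise $40<1/\eta\le m/2$. Choose an integer $k\in(1/\eta-3,\,1/\eta-1]$ such that $m-1-k$ is even, and let $K=(m-1-k)/2\ge m/4$. Then $\eta/2<q\le\eta$. Hence $3+\varepsilon<3+2q$ and $10q/K\le40\eta/m$, and~\eqref{eq:alt} completes the proof.
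\end{proof}

\end{document}
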